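# The Price of Instance Optimality in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance-optimal tester detects each violation of a property about as quickly as a tester that knows the violating distribution up to relabeling. Blanc, Canonne and Waingarten (2025) constructed one for uniformity, and asked what happens for properties that only some relabelings preserve. We answer this question for conditional independence of $X\in[r]$ and $Y\in[s]$ given a variable $Z$ with arbitrarily many values. First, we show that matching every $n$-sample tester tailored to the instance takes $\tilde\Theta(n^{7/4-3/(2(r+s))})$ samples, which is $\tilde\Theta(n^{11/8})$ for binary variables. Second, we show that rare categories determine this exponent: when the conditional marginals are bounded away from zero, the answer becomes $\tilde\Theta(n^{3/2-1/(r+s+1)})$. Third, we settle the example proposed by Blanc et al., uniformity over a linear subspace, where the price is $2^{\Theta(n)}$.

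## 1 Introduction

We study *conditional independence testing*, in which a learner receives samples of $(X,Y,Z)$ and must decide whether $X$ and $Y$ are independent within every stratum $Z=z$. Such tests underlie causal discovery, structure learning and fairness audits. Typically $X$ and $Y$ take a few values, while $Z$ is a list of covariates and takes very many.

Minimax theory for this problem fixes the number of strata and a distance from the null hypothesis (Canonne et al., 2018). Its guarantees can be far from the difficulty of the distribution at hand. Competitive analysis compares a tester instead with a benchmark that knows the distribution up to the names of its symbols. If the benchmark needs $n$ samples, then $\tilde O(n)$ samples suffice for uniformity testing (Blanc et al., 2025). For closeness testing, Acharya et al. (2012) proved bounds of $\tilde\Omega(n^{7/6})$ and $\tilde O(n^{3/2})$.

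Blanc et al. (2025, Section 1.3) ask about properties that are not invariant under all relabelings of the domain. Conditional independence is a central example. To our knowledge, no competitive guarantee for it was known. We make three contributions.

*First*, we determine the optimal competitive sample complexity up to logarithmic factors, for every fixed table size $r\times s$. The tester needs no distance parameter and no bound on the number of strata.

*Second*, we determine the optimal complexity under the overlap condition commonly assumed in causal inference. The exponent is strictly smaller, falling from $11/8$ to $13/10$ in the binary case.

*Third*, we answer the specific question that Blanc et al. pose about uniformity over a subspace of $\mathbb F_2^m$. Competing with a benchmark that knows the distribution up to linear relabeling requires exponentially many samples.

Section 2 gives the definitions, and Sections 3 to 5 present the three results. Section 6 discusses related work and Section 7 concludes. Complete proofs are in the appendix.

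## 2 Problem setup

Fix $r,s\ge2$ and write $d=r+s$. An instance is a finitely supported distribution $p$ on $[r]\times[s]\times\mathbb N$. We view each stratum $p(\cdot,\cdot,z)$ as a table with $r$ rows and $s$ columns. Let $\mathcal P$ be the set of conditionally independent distributions, that is, those whose tables all have rank at most one.

A *relabeling* permutes the strata. Since $\mathcal P$ is also preserved by permuting rows and columns separately in each stratum, one may count these maps as relabelings too. Our results hold under either convention. We prove the upper bounds for the smaller group and the lower bounds for the larger one.

**Definition 1 (Benchmark).** Let $\mathrm{opt}(p)$ be the least $n$ for which some $n$-sample test accepts every member of $\mathcal P$ and rejects every relabeling of $p$, each with probability at least $0.9$. The test may depend on $p$.

**Definition 2 (Competitive sample complexity).** Let $N(n)$ be the least $N$ for which a single $N$-sample test accepts every member of $\mathcal P$ and rejects every $p$ with $\mathrm{opt}(p)\le n$, each with probability at least $0.9$.

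Instance optimality up to logarithms would mean $N(n)=\tilde O(n)$. Throughout, $n$ is sufficiently large. Constants, and the powers of $\log n$ hidden by $\tilde O$, may depend on $r$ and $s$. They never depend on the number of strata.

## 3 Competitive Analysis

We begin with a lower bound.

**Theorem 1.** There is $c>0$ such that
$$N(n)\ \ge\ c\,n\left(\frac{n}{\log n}\right)^{\frac{3(d-2)}{4d}}.$$

The construction uses the margins of the first $r-1$ rows to give $k\approx n^{(d-2)/d}$ strata recognizable names. The last row is rare. In half of the strata it always falls in one column, which the benchmark can predict, so a constant number of its observations suffice. In the other half it is more frequent and satisfies the null hypothesis. A tester that does not know the instance must wait for repeated observations of the rare row in one stratum. The second half masks these repetitions, at a cost of a factor $k^{3/4}$.

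Our main result is that no instance is substantially harder.

**Theorem 2.** $N(n)=\tilde O\big(n^{\frac74-\frac{3}{2d}}\big)$.

We outline the argument here. The tester is specified in Appendix B.2.

*Step 1.* Strata of very small probability contribute at most four observations each to the benchmark's sample. They are summarized by a constant number of expected counts, which can be compared directly with the null hypothesis.

*Step 2.* Every other stratum receives a random tag on a sparse grid, and strata with equal tags form a block. We construct an experiment that can simulate the benchmark's data and in which the strata of a block are almost identically distributed. Each block has only polylogarithmically many likely outcomes.

*Step 3.* The benchmark's power is then bounded by a Hellinger distance between two vectors of expected counts. A chi-square test controls this distance. For $K$ blocks, its overhead is about $K^{3/4}$ if they contain a rare cell and $K^{1/2}$ otherwise. There are $\tilde O(n^{(d-2)/d})$ blocks of the first kind and $\tilde O(n^{(d-1)/(d+1)})$ of the second.

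**Remark 1.** The tester can compute $n$ from its own sample size, so it needs no prior information about $p$.

## 4 Analysis under Overlap

Rare categories are essential to the preceding lower bound, so we next exclude them. Fix $0<\kappa\le 1/(2\max(r,s))$. Say that $p$ has *overlap* if $p(x\mid z)\ge\kappa$ and $p(y\mid z)\ge\kappa$ for all $x,y$ and every stratum of positive probability. Define $N_\kappa(n)$ as in Definition 2, requiring rejection only of instances with overlap.

**Theorem 3.** $N_\kappa(n)=\tilde\Theta\big(n^{\frac32-\frac1{d+1}}\big)$, with constants that may also depend on $\kappa$.

**Discussion.** The optimal exponents compare as follows.

| Table size | General | With overlap |
|---|---|---|
| $2\times2$ | $11/8$ | $13/10$ |
| $3\times3$ | $3/2$ | $19/14$ |
| Limit as $d\to\infty$ | $7/4$ | $3/2$ |

With overlap, all $d-1$ marginal parameters can be used to name strata, and the tester pays the square root of the number of names. Making one row rare gives up one parameter but raises the power from $1/2$ to $3/4$. This exchange makes the problem harder for every table size.

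## 5 An Exponential Price for Subspaces

Blanc et al. (2025) propose the property of being uniform over some linear subspace of $\mathbb F_2^m$. They ask whether an instance-optimal tester exists when relabelings must respect the linear structure. Define $N_{\rm lin}(n)$ as in Section 2 for this property, with relabelings in $\mathrm{GL}_m(\mathbb F_2)$, and take the supremum over $m$.

**Theorem 4.** There are universal constants $c,C>0$ such that
$$c\,2^{n/8}\le N_{\rm lin}(n)\le C\,n^2\,2^{n/2}.$$

The answer to their question is therefore negative. There are at most $2^{m^2}$ linear relabelings, so the benchmark can search through all of them at little statistical cost.

## 6 Related work

Competitive testing against label-invariant benchmarks was introduced by Acharya et al. (2011, 2012). Our lower bounds use their idea of naming symbols through well-separated probabilities, and our definitions follow Blanc et al. (2025). The identity tester of Valiant and Valiant (2017) is instance-optimal in a different sense: it adapts to a known null distribution.

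Canonne et al. (2018) give minimax bounds for discrete conditional independence testing, which grow with the number of strata. The benchmark tests in our lower bounds condition on margins, in the tradition of Mantel and Haenszel (1959). Masking rare symbols with more frequent ones is a standard source of hardness (Valiant, 2011). The power $3/4$ appears in the Hellinger closeness bounds of Diakonikolas and Kane (2016). We also use the quadratic statistic of Chan et al. (2014) and the random-sign argument of Paninski (2008).

Han and Niles-Weed (2024) compare permutation mixtures with product distributions. Our Lemma 3 is a version of their bound, and we include a short proof by their method. Lemma 2 is a binomial analogue of lattice smoothing (Micciancio and Regev, 2007).

## 7 Conclusion

We determined the exponent of competitive conditional independence testing for every fixed table size, with and without overlap. We also showed that the price of instance optimality for subspace uniformity is exponential. These results concern sample complexity. We have not optimized logarithmic factors or running time, and the case in which $r$ and $s$ grow with $n$ remains open.

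# Appendix

## A Proof of Lower Bounds

### A.1 Naming the strata

Let $j\in\{r-1,r\}$ and $D=j+s-1$. Consider pairs $(u,\beta)$, where $u\in\mathbb R_+^j$ and $\beta$ is a probability vector on $[s]$. Fix a $D$-dimensional closed cube of such pairs on which:

- $u_x\in[0.9/j,1.1/j]$ and $\beta_y\in[0.9/s,1.1/s]$;
- the coordinates of $u$ are strictly increasing, and so are those of $\beta$.

Take a regular grid of $k=g^D$ points $(u(z),\beta(z))$ in this cube, with $g=\lfloor c_1(n/\log n)^{1/(D+2)}\rfloor$. Let $q(x,y,z)$ be proportional to $u_x(z)\beta_y(z)$ for $x\le j$, and zero otherwise. Then $q\in\mathcal P$ and
$$k\asymp(n/\log n)^{D/(D+2)}.$$

Each stratum receives $\Theta(n/k)$ of $n$ samples. By Chernoff bounds, the row and column totals estimate all the pairs $(u(z),\beta(z))$ to within $O(\sqrt{k\log n/n})$, with probability $1-o(1)$. For small $c_1$, this is less than half the grid spacing.

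Define the *decoder* to sort a table's margins and select the nearest grid point. With probability $1-o(1)$, it recovers the original names of all strata, rows and columns under any relabeling. This remains true if each $(x,z)$ and $(y,z)$ marginal probability changes by $O(1/n)$, because expected counts then change by $O(1)$.

We also use the following property of every member of $\mathcal P$.

**(P)** Given all pairs $(X_i,Z_i)$ and all column totals, the values $Y_i$ are uniformly permuted within each stratum, independently across strata.

The decoder's output is fixed under this conditioning.

### A.2 Proof of Theorem 1

Take $j=r-1$, so that $D=d-2$. Let $N=\lfloor c\,nk^{3/4}\rfloor$ and $m=100/(nk)$. Independently declare each stratum a *signal* or a *decoy* with equal probability. Add mass to row $r$ of $q$ as follows.

- A decoy receives the row $\beta(z)/(2N)$.
- Under $H_0$, a signal receives the row $m\beta(z)$.
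- Under $H_1$, a signal receives mass $m$ in one column $y_z$, drawn independently from $\beta(z)$.

The resulting measure $\tilde p$ has mass $1+O(k/n)\in[1,2]$. Let $p$ be its normalization. Its marginals differ from those of $q$ by $O(1/n)$, so the decoder applies. Under $H_0$, we have $p\in\mathcal P$.

*The benchmark.* Fix an instance from $H_1$ with at least $k/3$ signals, an event of probability $1-o(1)$. Using the decoder, look for six observations in distinct strata such that:

- each lies in row $r$ of a signal stratum $z$;
- column $y_z$ has empirical frequency at most $2/3$ in that stratum.

Choose them using only the information conditioned on in (P). Reject if six such observations exist and each lies in its column $y_z$.

By (P), every member of $\mathcal P$ is rejected with probability at most $(2/3)^6<0.1$. Under a relabeling of $p$, the number of row-$r$ observations in signals is binomial with mean between $16$ and $100$. It is at least six with probability at least $0.99$. With probability $1-o(1)$, these observations lie in distinct strata, the decoder is correct, and all column frequencies are at most $2/3$. Hence $\mathrm{opt}(p)\le n$.

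*Indistinguishability.* Observe independent Poisson counts with means $2N\tilde p$. With probability $1-o(1)$, these supply $N$ independent samples from $p$. The first $r-1$ rows have the same law under both hypotheses and are independent of row $r$.

Put $\mu=2Nm=O(ck^{-1/4})$. Row $r$ is independent across strata. Writing $\beta=\beta(z)$, its two possible laws in stratum $z$ are
$$Q_0=\tfrac12\mathrm{Poi}(\beta)+\tfrac12\mathrm{Poi}(\mu\beta),\qquad
Q_1=\tfrac12\mathrm{Poi}(\beta)+\tfrac12\sum_y\beta_y\,\mathrm{Poi}(\mu e_y).$$
They agree on count vectors $v$ with $|v|\le1$. For other $v$, in multi-index notation,
$$|Q_1(v)-Q_0(v)|\le\frac{\mu^{|v|}}{v!},\qquad Q_0(v)\ge\frac{\beta^v}{2e\,v!}.$$
Thus
$$\chi^2(Q_1\|Q_0)\le2e\sum_{|v|\ge2}\frac{\mu^{2|v|}}{\beta^v v!}=O(\mu^4).$$
Over all strata, the divergence is at most $e^{O(c^4)}-1$. For small $c$, the total variation distance is at most $1/2$. A test as in Definition 2 would force it to be at least $0.8-o(1)$. Hence $N(n)>N$. ∎

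### A.3 Proof of the lower bound in Theorem 3

Take $j=r$, so that $D=d-1$. For $\omega\in\{\pm1\}^k$, put
$$p_\omega(\cdot,\cdot,z)=q(\cdot,\cdot,z)+\delta\,\omega_z(e_1-e_2)(e_1-e_2)^\top,\qquad \delta=\frac{C}{k\sqrt n}.$$
Every cell of $q$ has mass $\Theta(1/k)$, so $p_\omega$ is a distribution. It has the same margins as $q$, and therefore has overlap.

*The benchmark.* In decoded coordinates, let $n_z(x,y)$ be the cell counts and $n_z$ the stratum size. Summing over observed strata, define
$$F=\sum_z\omega_z\left(n_z(1,1)-\frac{n_z(1,\cdot)\,n_z(\cdot,1)}{n_z}\right),$$
and reject if $F>2\sqrt n$.

Under (P), the summands are independent centered hypergeometric variables up to sign. Their total variance is at most $n/4$, so the false rejection probability is at most $1/16$.

Under $p_\omega$, consider $F$ computed with the true coordinates. Given the stratum sizes, its mean is
$$\sum_z\frac{(n_z-1)\delta}{q(z)}=\Omega(C\sqrt n).$$
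Changing one observation within its stratum changes $F$ by at most three, so its conditional variance is $O(n)$ by the Efron–Stein inequality. For large $C$, we have $F>2\sqrt n$ with probability at least $0.95$. The decoder errs with probability $o(1)$, so $\mathrm{opt}(p_\omega)\le n$.

*Indistinguishability.* Let $c_z=\delta^2\sum_{x,y\le2}1/q(x,y,z)=O(1/(kn))$. For independent uniform $\omega,\omega'$,
$$1+\chi^2\big(\mathbb E_\omega p_\omega^{\otimes N}\,\|\,q^{\otimes N}\big)
=\mathbb E\Big(1+\sum_z\omega_z\omega'_zc_z\Big)^N
\le\exp\Big(\frac{N^2}2\sum_zc_z^2\Big).$$
The total variation distance is therefore at most $1/2$ when $N\le c\,n\sqrt k$ and $c$ is small. Since $k\asymp(n/\log n)^{(d-1)/(d+1)}$, the bound follows. ∎

## B Proof of Upper Bounds

Set $\gamma=\frac{3(d-2)}{4d}$ for Theorem 2 and $\gamma=\frac{d-1}{2(d+1)}$ for Theorem 3. In both cases $3/10\le\gamma<3/4$. Let
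$$\ell=\log^2n,\qquad t=\lceil n^\gamma\log^{C_0}n\rceil,\qquad\tau=\ell^2/t,$$
where $C_0$ is chosen last. Powers of $\log n$ hidden below do not depend on $C_0$.

A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. We write *whp* for "except with negligible probability". Put $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $\mathrm{TV}\le H$, that $H^2\le\chi^2$, and that $H^2$ is subadditive over products.

Let $\lambda_z=2n\,p(\cdot,\cdot,z)$, let $a_z$ be its total, and let $\nu_z$ be the table of rank at most one with the same margins. For a finite list $\mu=(\mu_z)$ of nonnegative tables, draw independent Poisson entries with these means. Let $\Pi(\mu)$ be the law of the resulting multiset of nonzero tables.

### B.1 Three lemmas

**Lemma 1.** If $\mathrm{opt}(p)\le n$ and every table of $\mu$ has rank at most one, then $\mathrm{TV}(\Pi(\lambda),\Pi(\mu))>1/2$.

*Proof.* Index both lists by a common finite set. Given a multiset, assign its tables uniformly random distinct labels from that set. Shuffle the observations and apply the benchmark to the first $n$, accepting if there are fewer.

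Under $\Pi(\lambda)$, the benchmark sees samples from a random relabeling of $p$, so we reject with probability at least $0.9-o(1)$. Under $\Pi(\mu)$, it sees samples from a random member of $\mathcal P$, so we reject with probability at most $0.1$. ∎

For an integer $h\ge1$, let $\mathrm{Rd}_h(M)$ be a $\mathrm{Bin}(M,1/2)$ variable conditioned to be a multiple of $h$.

**Lemma 2.** Suppose that $h=1$ or $M\ge h^2\ell$. Then the conditioning event has probability at least $1/(2h)$. For every $\pi\le1/2$, the laws of $\mathrm{Bin}(\mathrm{Rd}_h(M),\pi)$ and $\mathrm{Bin}(M,\pi/2)$ are negligibly far apart in total variation.

*Proof.* The case $h=1$ is exact. Otherwise, let $T\sim\mathrm{Bin}(M,1/2)$ and $U\sim\mathrm{Bin}(T,1/2)$. Given $U=u$, we have $T-u\sim\mathrm{Bin}(M-u,1/3)$. For $|\theta|\le\pi_0$, where $\pi_0$ denotes the circle constant,
$$\left|\tfrac23+\tfrac13e^{i\theta}\right|^2=1-\tfrac89\sin^2(\theta/2)\le\exp\left(-\tfrac89\,\theta^2/\pi_0^2\right).$$
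Fourier inversion modulo $h$ therefore gives
$$\big|h\,\mathbb P(h\text{ divides }T\mid U=u)-1\big|\le2\sum_{j\ge1}e^{-(M-u)j^2/h^2}.$$
This is negligible for $u\le M/2$. So is $h\,\mathbb P(U>M/2)\le he^{-M/8}$. Hence the left side has negligible expectation. This proves the first claim, and Bayes' rule proves the second for $\pi=1/2$. Further thinning covers smaller $\pi$. ∎

**Lemma 3.** For $i\in[k]$, let $P_i=P_i'\otimes P_i''$. Suppose that $P_i'$ is a product of at most $rs$ Poisson laws with means at most $2\tau$, and that $\chi^2(P_i''\|P_j'')=O(\tau)$ for all $i,j$. Let $\mathbb M$ be the law of independent draws from $P_1,\dots,P_k$ in uniformly random order. With $\bar P=k^{-1}\sum_iP_i$,
$$H^2(\mathbb M,\bar P^{\otimes k})=O(\tau^2),$$
uniformly in $k$.

*Proof.* Put $\eta=k^{-1}\sum_i\chi^2(P_i\|\bar P)$. For a value $v$ of the first component, let $w_i^v\propto P_i'(v)$ be probability weights. Then
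$$\begin{aligned}1+\eta&=\sum_{v,o}\frac{\sum_iP_i'(v)^2P_i''(o)^2}{\sum_iP_i'(v)P_i''(o)}\\
&\le\sum_v\max_iP_i'(v)\sum_o\frac{\sum_iw_i^vP_i''(o)^2}{\sum_jw_j^vP_j''(o)}.\end{aligned}$$
By convexity of $1/x$, the inner sum is at most $1+\max_{i,j}\chi^2(P_i''\|P_j'')$. Also $\sum_v\max_iP_i'(v)\le e^{2rs\tau}$. Thus $\eta=O(\tau)$.

Let $\Gamma$ be the Gram matrix of the functions $P_i/\bar P-1$ in $L^2(\bar P)$. Let $G$ be a circular complex Gaussian vector with covariance $\Gamma$. Then $\sum_iG_i=0$ and $\operatorname{tr}\Gamma=k\eta$.

Write $e_j$ for the elementary symmetric polynomials and $(k)_j=k!/(k-j)!$. For a uniform permutation $\sigma$, expanding the product and applying Wick's formula gives
$$1+\chi^2(\mathbb M\|\bar P^{\otimes k})=\mathbb E\prod_i(1+\Gamma_{i\sigma(i)})=\sum_{j=0}^k\frac{\mathbb E|e_j(G)|^2}{(k)_j}.$$
The term $j=1$ vanishes. Since $\sum_iG_i=0$, every complex $\zeta$ satisfies
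$$\prod_i|1+\zeta G_i|^2\le e^{|\zeta|^2\|G\|^2}.$$
Cauchy's estimate now gives $|e_j(G)|^2\le(e\|G\|^2/j)^j$. Minkowski's inequality gives $\mathbb E\|G\|^{2j}\le j!(k\eta)^j$, and $(k)_j\ge(k/e)^j$. The divergence is therefore at most $\sum_{j\ge2}(e^2\eta)^j=O(\tau^2)$. ∎

### B.2 The tester

With $O(tn)$ samples, we can whp observe independent Poisson processes of rates $\lambda_z(x,y)$ for time $O(t)$. Every use of data below takes fresh observations.

**Stage 1: light strata.** Call a stratum *light* if it has fewer than $\ell^2$ arrivals in time $t$, and *heavy* otherwise. Whp, light strata have $a_z\le2\tau$ and heavy strata have $a_z\ge\tau/2$. The union bound is valid for any number of strata. Only polynomially many have $ta_z\ge1$, and each of the others is declared heavy with probability at most $ta_z/\lceil\ell^2\rceil!$.

For a list $\mu$ and a count table $o$, let $f_\mu(o)$ be the expected number of tables equal to $o$. Let $f$ be this function for the light part of $\lambda$. For tables with total $1\le|o|\le4$, estimate $f(o)$ by its average $\hat f(o)$ over $t$ unit intervals.

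Reject unless some finite list $\mu$ of tables of rank at most one, with individual totals at most $2\tau$ and overall total at most $2n$, satisfies
$$\sum_{1\le|o|\le4}\Big(\sqrt{\hat f(o)}-\sqrt{f_\mu(o)}\Big)^2\le t^{-1/2}.\tag{1}$$

**Stage 2: individual cells.** In a heavy stratum, replace the $Y$-value of each arrival with that of a separate observation from the same stratum. This produces independent processes of rates $\nu_z(x,y)$.

Fix a cell and suppress its indices. Put $w=\lambda+\nu$ and, if $w>0$, put $\varepsilon=(\lambda-\nu)/w$. Merging independent $\lambda$- and $\nu$-processes gives a process of rate $w$. The source of each arrival is an independent $\pm1$ *coin* of mean $\varepsilon$.

Call the cell *tiny* if the merged process has fewer than $\ell^2$ arrivals in time $t$. Then $w\le2\tau$ whp. Otherwise, let $A$ be the integer power of two for which this count lies in $[tA,2tA)$. Then $A\ge\tau/2$, and $A/2\le w\le4A$ whp. Call the cell *large* if $A\ge\ell^2$.

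For each cell that is not tiny, average $\lceil tA\rceil$ coins. Reject if the absolute value exceeds $\sqrt{\ell/(tA)}$. By Hoeffding's inequality, whp we either reject or have
$$A\varepsilon^2\le4\ell/t\tag{2}$$
in all these cells. In particular, (2) implies $\varepsilon=o(1)$.

**Stage 3: tags and blocks.** For a cell that is not tiny, put $\xi=\max(16,\ell/A)$. Set $h=\lfloor\sqrt{A/(4\ell)}\rfloor$ if the cell is large, and $h=1$ otherwise. Count arrivals for time $\xi$ to obtain $M\sim\mathrm{Poi}(\xi w)$, and draw the *tag* $T=\mathrm{Rd}_h(M)$.

A *block* is a maximal set of heavy strata with the same tiny cells and the same pair $(A,T)$ in every other cell. A block is *full* if all its cells are large.

Given the tags, define two random outcomes for each cell. For a tiny cell, let $O^+\sim\mathrm{Poi}(\lambda)$ and $O^-\sim\mathrm{Poi}(\nu)$. For any other cell, let
$$U^\pm\sim\mathrm{Bin}\big(T,\,4(1\pm\varepsilon)/\xi\big),\qquad O^\pm=\mathrm{Rd}_h(U^\pm).$$
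The tester can draw $U^\pm$ by taking $\mathrm{Bin}(T,8/\xi)$ coins and counting those of sign $\pm$. Let $P_z^\pm$ be the law of the table of independent outcomes in stratum $z$.

Assume (2). In a large cell, $M$ and $U^\pm$ exceed $A/4\ge h^2\ell$ whp. By Lemma 2, rounding increases binomial tail probabilities by a factor of at most $2h$. Hence, whp,
$$|T-8w|+|U^\pm-T/4|+|O^\pm-T/8|=O(\sqrt{A\ell}).\tag{3}$$
In the remaining cells, tags and outcomes are $O(\ell^2)$ whp. Every tag is also $O(\xi A)$ whp.

Call the tags *good* if they satisfy these bounds. For good tags, the bounds on outcomes define a set $\Omega_b$ of $\tilde O(1)$ tables for each block $b$. This set is known to the tester, and $P_z^\pm(\Omega_b^c)$ is negligible for every $z\in b$.

**Stage 4: two chi-square tests.** Let $\mathcal K_1$ consist of the pairs $(b,o)$ with $b$ full and $o\in\Omega_b$. Define $\mathcal K_0$ likewise for the other blocks, and put $K_i=|\mathcal K_i|$. Write
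$$\rho^\pm(b,o)=\sum_{z\in b}P_z^\pm(o),\qquad\Delta=\rho^+-\rho^-,\qquad\rho=\rho^++\rho^-.$$
Drawing $\mathrm{Poi}(t)$ outcomes from each $P_z^\pm$ gives independent counts $V^\pm(b,o)\sim\mathrm{Poi}(t\rho^\pm(b,o))$.

Use one set of counts to form $\hat\rho=(V^++V^-+\ell)/t$. Whp, this is within a factor two of $\rho+\ell/t$ at every pair. With a second set of counts, compute
$$S_i=\sum_{\mathcal K_i}\frac{(V^+-V^-)^2-V^+-V^-}{t^2\hat\rho},\qquad i\in\{0,1\}.$$
Reject if $S_i>\ell\sqrt{K_i}/t$ for either $i$. Otherwise accept.

*Sample size.* Each heavy stratum needs $O(ta_z)$ replacement observations, and each cell that is not tiny needs $O(tA)$ coins. Both $ta_z$ and $tA$ are at least $\ell^2/2$, so time $O(t)$ supplies them whp. Also $\xi\le t$. We may therefore analyze the procedure with unlimited supplies, at negligible cost. The actual tester accepts if it exhausts its $O(tn)$ samples.

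### B.3 Counting the blocks

**Lemma 4.** Given the whp events above, inequality (2) and good tags,
$$K_1=\tilde O\big(n^{\frac{d-1}{d+1}}\big),\qquad K_0=\tilde O\big(n^{\frac{d-2}{d}}\big).$$
If $p$ has overlap, then $K_0=\tilde O(1)$.

*Proof.* In a large cell, $|w-2\nu|=w|\varepsilon|=O(\sqrt A)$. The tag is a multiple of $h$, so by (3), knowing $\sqrt\nu$ to within a constant leaves $\tilde O(1)$ possibilities for $(A,T)$. Every other cell has $\tilde O(1)$ possible descriptions in total. It therefore suffices to cover the tables $\sqrt{\nu_z}$ to constant entrywise accuracy.

At most $2n/R$ strata have $a_z>R$. For any other stratum, choose a column $y_0$ of largest total and write
$$\sqrt{\nu_z(x,y)}=\frac{u_xv_y}{\sqrt R},\qquad u_x,v_y\in[0,\sqrt R],\qquad v_{y_0}=\sqrt R.$$
The index $y_0$ and the integer parts of the other $d-1$ coordinates determine every entry to within two. This gives $O(R^{(d-1)/2})$ possibilities. Taking $R=n^{2/(d+1)}$ bounds $K_1$.

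If the block is not full, some cell has $\nu_z(x,y)=O(\ell^2)$, and so $u_xv_y=O(\ell\sqrt R)$. When $y=y_0$, this leaves $\tilde O(1)$ values of $\lfloor u_x\rfloor$. Otherwise, a harmonic sum shows that it leaves $\tilde O(\sqrt R)$ values of $(\lfloor u_x\rfloor,\lfloor v_y\rfloor)$. In both cases there are $\tilde O(R^{(d-2)/2})$ possibilities. Taking $R=n^{2/d}$ bounds $K_0$.

Under overlap, $\nu_z(x,y)\ge\kappa^2a_z$. All strata outside full blocks then have $a_z=\tilde O(1)$, which gives $K_0=\tilde O(1)$. ∎

For $d\ge4$ we have $\frac{3(d-2)}{4d}>\frac{d-1}{2(d+1)}$. Thus, in the setting of either theorem,
$$K_0^{3/4}+K_1^{1/2}=\tilde O(n^\gamma).\tag{4}$$

### B.4 Proof of Theorem 2 and the upper bound in Theorem 3

*Moments.* Since $\operatorname{Var}\hat f(o)\le f(o)/t$, we have $\mathbb E\big(\sqrt{\hat f(o)}-\sqrt{f(o)}\big)^2\le1/t$. Hence (1) holds with $f$ in place of $f_\mu$, with probability $1-o(1)$.

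Given the tags and $\hat\rho$, the statistic $S_i$ has mean $m_i=\sum_{\mathcal K_i}\Delta^2/\hat\rho$ and variance
$$\sum_{\mathcal K_i}\frac{4t\rho\Delta^2+2\rho^2}{t^2\hat\rho^2}\le\frac{8m_i}t+\frac{8K_i}{t^2}.$$
By Chebyshev's inequality, Stage 4 accepts with probability $1-o(1)$ if $\Delta=0$. It rejects with probability $1-o(1)$ unless
$$\sum_{\mathcal K_i}\frac{\Delta^2}{\rho+\ell/t}\le\frac{4\ell\sqrt{K_i}}t\qquad\text{for }i=0,1.\tag{5}$$

*Acceptance.* If $p\in\mathcal P$, then $\lambda=\nu$. The light part of $\lambda$ witnesses (1), every coin is fair, and $\Delta=0$. The tester accepts with probability $1-o(1)$.

*Rejection.* Now suppose that $\mathrm{opt}(p)\le n$. Condition on an outcome of Stages 1 and 2 that does not reject. Except with probability $o(1)$, either these stages reject or all the estimates stated for them hold. We assume the latter, and show that Stage 4 rejects with probability at least $1/3-o(1)$.

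*Step 1: the light strata resemble a null instance.* Let $\mu$ witness (1). Pad $\mu$ and $\lambda_{\rm light}$ with zero tables to a common length $k$. Apply Lemma 3 to both lists, and use subadditivity to compare the two resulting product laws. As $k\to\infty$, the contribution of the zero table vanishes, giving
$$\mathrm{TV}\big(\Pi(\lambda_{\rm light}),\Pi(\mu)\big)\le O(\tau)+\Big[\sum_{o\ne0}\big(\sqrt{f(o)}-\sqrt{f_\mu(o)}\big)^2\Big]^{1/2}.$$
Terms with $|o|\le4$ sum to at most $4t^{-1/2}$. The others sum to $O(n\tau^4)=o(1)$, because $t\ge n^{3/10}$. The distance is therefore $o(1)$.

Apply Lemma 1 to the concatenation of $\mu$ and $\nu_{\rm heavy}$. Since the light and heavy parts are independent,
$$\mathrm{TV}\big(\Pi(\lambda_{\rm heavy}),\Pi(\nu_{\rm heavy})\big)\ge\tfrac12-o(1).\tag{6}$$

*Step 2: the blocks simulate the heavy strata.* Given the tags, draw one outcome from each $P_z^\pm$. Let $\mathbb Q^\pm$ be the joint law of the multisets of outcomes in the blocks.

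Consider a cell that is not tiny, and average over its tag. By Lemma 2, the law of $U^+$ is negligibly far from that of
$$\mathrm{Bin}\big(M,\,2(1+\varepsilon)/\xi\big)\sim\mathrm{Poi}\big(2w(1+\varepsilon)\big)=\mathrm{Poi}(4\lambda).$$
A second application shows that $\mathrm{Bin}(O^+,1/2)$ is negligibly far from $\mathrm{Poi}(\lambda)$. Likewise, $\mathrm{Bin}(O^-,1/2)$ is negligibly far from $\mathrm{Poi}(\nu)$.

Thin all these entries with probability $1/2$, merge the multisets, and discard zero tables. This map is the same for both signs. There are only polynomially many heavy strata, so its averaged outputs are negligibly far from the two laws in (6). Convexity and data processing give
$$\mathbb E_{\rm tags}\,\mathrm{TV}(\mathbb Q^+,\mathbb Q^-)\ge\tfrac12-o(1).$$
Consequently, with probability at least $1/3-o(1)$, the tags are good and
$$\mathrm{TV}(\mathbb Q^+,\mathbb Q^-)\ge\tfrac14.\tag{7}$$

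*Step 3: for good tags, (5) and (7) are incompatible.* Take two strata in one block and a cell that is not tiny. Their variables $U^+$ have the same number of trials $T=O(\xi A)$. Their chi-square divergence is at most
$$\big(1+O((\varepsilon-\varepsilon')^2/\xi)\big)^T-1=O(\ell/t),$$
by (2). The same holds for $U^-$, and rounding cannot increase the divergence. Lemma 3 thus applies to each block and each sign. The triangle inequality and subadditivity yield
$$H^2(\mathbb Q^+,\mathbb Q^-)\le O\big((K_0+K_1)\tau^2\big)+3\sum_{\mathcal K_0\cup\mathcal K_1}\big(\sqrt{\rho^+}-\sqrt{\rho^-}\big)^2+o(1).\tag{8}$$

Assume (5). Each nonzero summand is at most $\min(\Delta^2/\rho,|\Delta|)$. We split the sum into three parts.

(a) Pairs with $\rho\ge\ell/t$ contribute at most $8\ell(\sqrt{K_0}+\sqrt{K_1})/t$.

(b) By Cauchy–Schwarz, pairs in $\mathcal K_0$ with $\rho<\ell/t$ contribute at most
$$\left(\frac{2\ell K_0}t\right)^{1/2}\left(\frac{4\ell\sqrt{K_0}}t\right)^{1/2}=O\big(\ell K_0^{3/4}/t\big).$$

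(c) Consider pairs in $\mathcal K_1$ with $\rho<\ell/t$. In a large cell, for $u$ in the range given by (3),
$$\begin{aligned}\log\frac{\mathbb P(U^+=u)}{\mathbb P(U^-=u)}
&=u\log\frac{1+\varepsilon}{1-\varepsilon}+(T-u)\log\frac{3-\varepsilon}{3+\varepsilon}\\
&=\frac{8\varepsilon}3\Big(u-\frac T4\Big)+O(T|\varepsilon|^3)=O(\ell/\sqrt t).\end{aligned}$$
Both signs use the same rounding map. Throughout $\mathcal K_1$, we therefore have $|\Delta|\le O(\ell/\sqrt t)\rho$ up to a negligible additive term. These pairs contribute $O(K_1\ell^3/t^2)+o(1)$.

Combining the three parts with (8) gives
$$H^2(\mathbb Q^+,\mathbb Q^-)\le\tilde O\left(\frac{K_0^{3/4}+K_1^{1/2}}t+\frac{K_0+K_1}{t^2}\right)+o(1).$$
By (4), this is $o(1)$ for a sufficiently large constant $C_0$, contradicting (7).

Thus (5) fails with probability at least $1/3-o(1)$, and one run rejects with probability at least $1/4$. Run the tester ten times and reject if any run rejects. The rejection probability is at least $1-(3/4)^{10}>0.9$, while the false rejection probability remains $o(1)$. The total sample size is $O(tn)=\tilde O(n^{1+\gamma})$. ∎

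## C Proof for Section 5

*Lower bound.* Take $m=2\lfloor(n-1)/4\rfloor$, so that $n\ge2m+1$. Let $S$ be a list of $K=2^{m/2}$ independent uniform points of $\mathbb F_2^m$, and let $p_S$ select a uniform entry of $S$.

The benchmark rejects if its samples span $\mathbb F_2^m$ and all lie in $BS$ for some invertible matrix $B$. It never rejects a proper subspace. It rejects the full space with probability at most $2^{m^2}2^{-nm/2}\le2^{-m/2}$. Averaged over $S$, samples from $p_S$ fail to span with probability at most $n^2/K+2^{m-n}=o(1)$. Hence $\mathrm{opt}(p_S)\le n$ with probability $1-o(1)$.

Averaged over $S$, the law of $N$ samples from $p_S$ is within $N^2/K$ of uniform in total variation. A competitive tester therefore needs $N=\Omega(\sqrt K)=\Omega(2^{n/8})$.

*Upper bound.* Let $V$ be the span of $n+20$ samples. If $p$ is uniform on a subspace $W$, then $\dim V\ge\min(\dim W,n+10)$ except with probability $2^{-10}$.

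If $\dim V<n+10$, test whether $p$ is uniform on $V$ or at total variation distance at least $1/(2n)$ from that distribution. After merging all points outside $V$ into one symbol, this takes $O(n^22^{n/2})$ samples at error probability $0.01$ (Valiant and Valiant, 2017). The test suffices because $\mathrm{opt}(p)\le n$ forces a distance of at least $0.8/n$.

Otherwise, draw ten fresh $n$-tuples and reject if any is linearly dependent. For a uniform distribution on a subspace containing $V$, this has probability at most $10\cdot2^{-10}$.

Finally, $\mathrm{GL}_m$ acts transitively on linearly independent $n$-tuples. If $n$ samples from $p$ were linearly independent with probability greater than $1/2$, their randomly relabeled law would be within $1/2+2^{-10}$ of uniform. This is impossible when $\mathrm{opt}(p)\le n$. For such $p$, the second branch therefore rejects with probability at least $1-2^{-10}$. ∎
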